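\documentclass[letterpaper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{epigraph}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{{\bf On universal coordination mechanisms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the problem of moving a population out of an inefficient equilibrium when nobody can be compelled to take part, we ask whether one institution can do so across games. We consider {\em opt-in} mechanisms, which enforce the commitments of those who join and leave the others free to play the original game. We construct two such mechanisms, neither of which is told the payoffs.

The first uses no money and has infinitely many ballots. It applies to every finite $n$-player game in which some lottery gives all players more than their minimax payoffs. Its stable outcomes, under unilateral moves that do not harm the mover, are exactly the Pareto efficient lotteries with that property, and one of them can be reached from any state in $O(n)$ moves.

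The second is finite and never pays out more than a prescribed $\epsilon>0$. It applies to every finite game with payoffs in $[0,1]$ and utility linear in money. Every profile that survives iterated strict dominance is, up to $\epsilon$, individually rational and welfare maximizing among individually rational lotteries. Best-reply dynamics reach this guarantee in a number of rounds polynomial in the size of the game and $1/\epsilon$.
\end{abstract}

\section{Introduction}

\setlength{\epigraphwidth}{0.42\textwidth}
\epigraph{\itshape ``Covenants, without the sword, are but words.''}{--- Thomas Hobbes}

\subsection{Our question: Can one voluntary institution serve every game?}

\subsubsection{From the stag hunt to arbitrary games}

\citet{Avr} models the stalemate in the architecture of the Internet as a stag hunt and proposes to end it with a {\em coordination mechanism}. This is an institution that adds strategies to the game while leaving the old ones available. He gives two examples. An election with binding votes makes universal adoption reachable by unilateral moves that never harm the mover. An insurance carrier that stands ready to cover all deployment costs makes universal adoption the result of iterated strict dominance.

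The stag hunt is a forgiving case. Everyone agrees on the best outcome, that outcome is already an equilibrium, and the designer knows what it is. The other problems to which the proposal is addressed, such as climate change, have none of these features. Players disagree about the goal, they gain by free riding on it, and no authority knows their payoffs. We therefore ask whether there is a single opt-in mechanism, designed without knowledge of the payoffs, under which self-interested adjustment leads to efficiency in general games. This is a form of the Coase theorem in which both participation and the path to agreement have to be accounted for.

\subsubsection{What commitments and implementation theory provide}

Two theories come close. The first is that of conditional commitments \citep{Ten,KKLS,MT09}. It respects the right to stay out, and it shows that individually rational outcomes can be made equilibria. But the inefficient ones become equilibria along with the efficient ones, and the original equilibria remain.

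The second is implementation theory \citep{Maskin,AM,Cab,CS}. It removes unwanted equilibria without knowing the payoffs, and some of its mechanisms have good dynamics. But it lets the designer impose the outcome, whereas a player who stays out of our mechanisms can be neither overridden nor fined.

\subsection{Our contributions and techniques}

We obtain the conclusions of the second theory under the participation constraint of the first, for any number $n\ge2$ of players. Throughout, we assume that the commitments of participants are enforced. This includes commitments to threats that they would prefer not to carry out.

\subsubsection{On efficiency without money}

Call a lottery {\em superior} if it is Pareto efficient and gives every player more than her minimax payoff. Theorem~\ref{election} gives an election mechanism with the following property in every finite game that has a superior lottery: the outcomes of the strongly maximal states, in the sense of \citet{Avr}, are exactly the superior lotteries. Moreover, such a state can be reached from any state in at most $6n+5$ moves. This mechanism has infinitely many ballots. A finite deterministic variant does the same for pure outcomes and pure minimax payoffs, provided distinct action profiles have distinct payoff vectors.

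The difficulty is that neutral moves must be able to undo every bad agreement and no good one. If threats can drift freely, a good agreement loses its threats and unravels. If they cannot, a bad agreement becomes a strict equilibrium. We make each motion carry a certificate of efficiency, which lists the alternatives that each player supposedly likes less. A player may impose any alternative on her own list, a device due to \citet{Maskin}. These amendments then have a second use. They hold the status quo in place while the other players commit to a new motion, so that nobody has to carry out a threat on the way to an agreement.

\subsubsection{On efficiency with an arbitrarily small reserve}

The election guarantees short paths, but it does not say how soon random drift finds them. Theorem~\ref{insurance} shows that an arbitrarily small amount of money gives a much more robust conclusion, in {\em every} finite game with payoffs in $[0,1]$ and utility linear in money. It gives a finite mechanism that never pays more than $\epsilon$ in total. Every profile surviving iterated strict dominance is within $\epsilon$ of being individually rational, and within $\epsilon$ of the largest welfare that individual rationality allows. The designer may choose any concave $1$-Lipschitz welfare function.

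Best-reply dynamics reach this guarantee after polynomially many rounds, from any state and in any order of revision. The multiplicative weights dynamic Hedge reaches it in the limit. Neither dynamic requires a player to know the payoffs of others. If some lottery gives everyone at least $\epsilon$ more than her minimax payoff, a variant of the mechanism only collects premiums at the surviving profiles, so its reserve is never spent (Theorem~\ref{selffinancing}).

We use the idea of \citet{AM} of cutting a decision into many small lotteries and penalizing the first dissenter. Their theorem assumes compulsory participation and a finite domain of preferences. We let a player hand over control one small lottery at a time, starting from a ballot that imitates staying out. A lone holdout is brought in by the minimax threat, and joint holdouts by a small insurance payment. A family of shifted grids, in the spirit of \citet{HM}, lets one finite mechanism serve the whole continuum of games.

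\subsubsection{On the limits of opt-in mechanisms}

No opt-in mechanism can hold a player below her minimax payoff in equilibrium. Without a subsidy, every equilibrium of the original game survives, so some reliance on neutral moves or on money is unavoidable. We also show that the hypothesis of Theorem~\ref{election} cannot be dropped, and that a deterministic election needs long ballots.

\subsection{Overview of the rest of this paper}

Section~\ref{prelim} fixes definitions. Sections~\ref{sec_election} and~\ref{sec_insurance} construct and analyze the two mechanisms. Section~\ref{limits} proves the limitations, Section~\ref{related} discusses further related work, and Section~\ref{conclusion} concludes.

\section{Game theory preliminaries}
\label{prelim}

\subsection{Games in strategic form and minimax payoffs}

The {\em basis game} has players $I=\{1,\ldots,n\}$, $n\ge2$, finite action sets $S_i$ with $|S_i|\ge2$, and payoffs $u_i:S\to\mathbb{R}$, where $S=\prod_iS_i$. Payoffs extend linearly to the set $\Delta(S)$ of lotteries, and $u(x)$ denotes the payoff vector of $x$. The {\em minimax payoff} of player $i$ is
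\[
v_i=\min_{\pi\in\Delta(S_{-i})}\ \max_{s_i\in S_i}u_i(s_i,\pi).
\]
Her {\em gain} from $x$ is $g_i(x)=u_i(x)-v_i$. A lottery is {\em individually rational} if all gains are nonnegative. Every Nash equilibrium gives such a lottery. Gains do not change when a constant is added to a player's payoffs. An inequality between a vector and a number is understood coordinatewise.

\subsection{Opt-in mechanisms}

\begin{definition}
An {\em opt-in mechanism} consists of strategy sets $M_i\supseteq S_i$ and, for each {\em state} $m\in\prod_iM_i$, an {\em outcome} $x(m)\in\Delta(S)$ and payments $t_i(m)$. A player with $m_i\in S_i$ is said to {\em opt out}. We require the following.
\begin{enumerate}
\item A player who opts out plays $m_i$ with probability one, and her payment is zero.
\item The joint distribution of the actions of the remaining players, and their payments, do not depend on which actions were chosen by those who opt out.
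\end{enumerate}
In the {\em induced game}, player $i$ receives $u_i(x(m))+t_i(m)$.
\end{definition}

The elements of $M_i\setminus S_i$ are called {\em ballots}. The second requirement says that the mechanism does not observe what outsiders do. When everyone opts out, the basis game is played.

\subsection{Incremental deployability and strong maximality}

We follow \citet{Avr}. A {\em move} is a change of strategy by one player that does not lower her payoff. A state is {\em reachable} from another, or incrementally deployable against it, if a finite sequence of moves leads to it. A state $m$ is {\em strongly maximal} if it is reachable from every state that is reachable from $m$. It is a {\em strongly maximal equilibrium} if, in addition, all these states are pure Nash equilibria. A set of states is {\em closed} if no move leaves it.

\begin{lemma}
\label{closed}
Let $C$ be a closed set on which the payoff vector is constant. Then every state of $C$ is a strongly maximal equilibrium. Every strongly maximal state from which a state of $C$ is reachable belongs to $C$.
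\end{lemma}

\begin{proof}
A move from a state of $C$ leaves the mover's payoff unchanged. Hence no such move is profitable, and its reverse is also a move. This proves the first claim. A strongly maximal state that reaches $C$ is in turn reachable from $C$, and $C$ is closed.
\end{proof}

\section{A universal election mechanism}
\label{sec_election}

\subsection{Definition of the mechanism}

The mechanism makes no payments. We treat two variants together.
\begin{itemize}
\item In the {\em randomized} variant, the set of outcomes is $X=\Delta(S)$. A {\em threat} against $i$ is an element of $\Delta(S_{-i})$. A {\em plan} for $i$ is a function $[0,1)\to S_i$ that is constant on each of finitely many intervals partitioning $[0,1)$. All plans are evaluated at one common uniformly distributed point.
\item In the {\em deterministic} variant, $X=S$, a threat against $i$ is an element of $S_{-i}$, and a plan is an action. For this variant, $v_i$ is defined by minimizing over $S_{-i}$ only.
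\end{itemize}
An outcome $a\in X$ is {\em efficient} if no outcome in $X$ is at least as good for everyone and better for someone. It is {\em superior} if it is efficient and $u_i(a)>v_i$ for all $i$.

\begin{definition}
A {\em motion} $k=(a,(\pi^i)_i,(L_i)_i)$ consists of a target $a\in X$, a threat $\pi^i$ against each player, and sets $L_i\subseteq X\setminus\{a\}$, subject to the following condition. In the deterministic variant, $\bigcup_iL_i=S\setminus\{a\}$. In the randomized variant, there are payoffs $\hat u$ under which $a$ is efficient and
\[
L_i=\{z\in X:\hat u_i(z)<\hat u_i(a)\}\ne\emptyset\quad\text{for all } i.
\]
\end{definition}

The payoffs $\hat u$ are only a claim and need not be the true ones. A ballot of player $i$ consists of a plan together with one of the following: an {\em abstention}, a {\em vote} for a motion $k$, or an {\em amendment} $(k,z)$ with $z\in L_i$. Opting out is treated as an abstention with a constant plan. The outcome is determined by three rules.
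\begin{itemize}
\item[E1.] If everyone votes for $k$, the outcome is its target $a$.
\item[E2.] If everyone but $i$ votes for $k$, and $i$ submits the amendment $(k,z)$, the outcome is $z$.
\item[E3.] Otherwise, whenever everyone but one player $i$ votes for a motion $k$, these voters carry out its threat $\pi^i$, using a draw independent of everything else. A player who is not carrying out a threat follows her plan.
\end{itemize}
If $n=2$ and the players vote for different motions, E3 has each carry out the threat in her own motion. Rule E3 applies whenever someone opts out, so this is an opt-in mechanism. It depends only on the action sets, and its deterministic variant is finite.

\subsection{Analysis of the election mechanism}

\begin{theorem}
\label{election}
Suppose some outcome in $X$ gives every player $i$ more than $v_i$. In the deterministic variant, suppose also that distinct action profiles have distinct payoff vectors. Then the induced game has the following properties.
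\begin{itemize}
\item[(i)] From every state, a strongly maximal state is reachable in at most $6n+5$ moves.
\item[(ii)] Every strongly maximal state is a strongly maximal equilibrium with a superior outcome.
\item[(iii)] Every superior outcome is the outcome of a strongly maximal equilibrium.
\item[(iv)] Suppose everyone opts out and plays $s$, and let $a$ be superior with $u(a)\ne u(s)$. Then a strongly maximal equilibrium with outcome $a$ is reachable in $n+1$ moves, and the outcome is $s$ until the last move.
\end{itemize}
\end{theorem}

By (iv), if $a$ Pareto dominates the status quo, no player loses at any point of the transition. We prove the theorem through three lemmas. Let $U_k$ be the set of states in which everyone votes for $k$, and call such states {\em unanimous}.

\begin{lemma}
\label{unanimous}
Under the hypotheses of Theorem~\ref{election}, the following hold.
\begin{itemize}
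\item[(a)] If $U_k$ is not closed, then from each of its states a single move leads to a state that is not unanimous.
\item[(b)] If $U_k$ is closed, then the target of $k$ is superior.
\item[(c)] For every superior $a$ there is a motion $k(a)$ with target $a$ and $L_i=\{z\in X:u_i(z)<u_i(a)\}$ such that $U_{k(a)}$ is closed.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a change of strategy by player $i$ from a state of $U_k$. If she changes only her plan, the state stays in $U_k$. Any other change gives a state that is not unanimous. An amendment $(k,z)$ gives her $u_i(z)$. In all remaining cases the others carry out $\pi^i$ independently of her action. She then gets at most $\max_{s_i}u_i(s_i,\pi^i)$, and she attains this by opting out. So $U_k$ is closed if and only if, for every $i$,
\begin{equation}
\label{closedcond}
u_i(z)<u_i(a)\ \text{ for all } z\in L_i,\qquad\text{and}\qquad\max_{s_i}u_i(s_i,\pi^i)<u_i(a).
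\end{equation}
These conditions do not involve the plans, which proves (a).

For (b), the second condition in \eqref{closedcond} gives $u_i(a)>v_i$. Suppose $z$ Pareto dominates $a$. By the first condition, $z$ lies in no $L_i$. This is impossible in the deterministic variant. In the randomized variant it means $\hat u_i(z)\ge\hat u_i(a)$ for all $i$, and hence $\hat u(z)=\hat u(a)$, because $a$ is efficient under $\hat u$. Choose $j$ with $u_j(z)>u_j(a)$, and choose $z'\in L_j$. For small $\lambda>0$, the lottery $(1-\lambda)z+\lambda z'$ lies in $L_j$ and gives $j$ more than $u_j(a)$. This contradicts \eqref{closedcond}.

For (c), take minimax threats and the stated sets $L_i$. In the randomized variant this is a motion with $\hat u=u$, and $L_i\neq\emptyset$ because $v_i<u_i(a)$. In the deterministic variant, every $z\ne a$ has $u(z)\ne u(a)$, so by efficiency it lies in some $L_i$. In both variants \eqref{closedcond} holds.
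\end{proof}

\begin{lemma}
\label{release}
From a state that is not unanimous and has outcome $y$, at most $2n+1$ moves lead to a state in which everyone abstains. The outcome is $y$ throughout.
\end{lemma}

\begin{proof}
Any change of strategy that preserves the outcome is a move. Suppose first that $n=2$ and the players vote for different motions. Their actions are then independent. Let player 1 abstain, with a plan distributed as her current action. Player 2 still carries out her threat, so the outcome is unchanged. We may therefore assume that at most one motion has $n-1$ votes.

Suppose $k$ has $n-1$ votes, and let $i$ be the remaining player. Under E2 no plan is in use, and we choose plans for all players whose joint distribution is $y$. Under E3 only the plan of $i$ is in use, and its distribution is the $i$th marginal of $y$. We then choose plans for the others that make the joint distribution $y$. To do so, split each interval on which the plan of $i$ equals $s_i$ in the proportions $y(\cdot\mid s_i)$. In the deterministic variant, simply take the coordinates of $y$.

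The players whose plans are not in use now install the chosen plans, which takes at most $n$ moves. Next, one voter for $k$ abstains, keeping her plan. No motion has $n-1$ votes any more, so everyone follows her plan and the outcome is still $y$.

Finally, once no motion has $n-1$ votes, the players can abstain one at a time, keeping their plans. No motion gains votes, so the outcome stays $y$. Each player abstains at most once.
\end{proof}

\begin{lemma}
\label{stage}
Suppose everyone abstains or opts out, and the outcome is $y$. Let $k$ be a motion with $y\in L_i$. Then $n$ moves lead to a state in which $i$ submits $(k,y)$ and all others vote for $k$. The outcome is $y$ throughout.
\end{lemma}

\begin{proof}
All players keep their plans. First $i$ submits $(k,y)$, and then the others vote for $k$ one at a time. Before the last vote no motion has $n-1$ votes, so everyone follows her plan. After it, E2 gives the outcome $y$.
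\end{proof}

\begin{proof}[Proof of Theorem~\ref{election}]
A superior outcome exists: take an outcome that gives every player more than $v_i$, and maximize the sum of payoffs over the outcomes that are at least as good for everyone. Fix a superior $a$.

Call a set of states {\em terminal} if it is closed, has a constant payoff vector, and has only superior outcomes. By Lemma~\ref{unanimous}(b), every closed $U_k$ is terminal. Thus (iii) follows from Lemmas~\ref{closed} and~\ref{unanimous}(c). By Lemma~\ref{closed}, (i) and (ii) follow once we show that every state reaches a terminal set in at most $6n+5$ moves. By Lemma~\ref{unanimous}(a), it suffices to do so in $6n+4$ moves from a state that is not unanimous. Let $y$ be its outcome.

{\em Case 1: $u(y)\ne u(a)$.} Since $a$ is efficient, some player $i$ has $u_i(y)<u_i(a)$. So $y$ belongs to her set $L_i$ in $k(a)$. Apply Lemma~\ref{release}, and then Lemma~\ref{stage} with $k(a)$. Player $i$ now replaces her amendment by a vote for $k(a)$, which is profitable. We have reached $U_{k(a)}$ in at most $3n+2$ moves. The last $n+1$ of these moves prove (iv).

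{\em Case 2: $u(y)=u(a)$, and there are $i$ and $z\in X$ with $u_i(z)\ge u_i(a)$ and $u(z)\ne u(a)$.} Since $|S|\ge4$, there is an action profile $b$ different from $y$ and $z$. Let $k$ have target $b$, arbitrary threats, and $L_j=X\setminus\{b\}$ for all $j$. This is a motion; in the randomized variant, take each $\hat u_j$ to be the indicator of $b$. Apply Lemma~\ref{release}, and then Lemma~\ref{stage} with $k$ and $i$. Player $i$ now replaces $(k,y)$ by $(k,z)$, which does not harm her. After these at most $3n+2$ moves we are in Case 1.

{\em Case 3: $u(y)=u(a)$, and there are no such $i$ and $z$.} Then every move from a state with payoff vector $u(a)$ leads to a state with the same payoff vector. These states form a terminal set, and we are already in it.
\end{proof}

In a stag hunt, universal adoption is the only superior outcome, so the theorem includes the conclusion of \citet{Avr} for that game. For the deterministic variant, (i) and (ii) also give convergence. Any Markov chain whose transitions are moves, each move having positive probability, is almost surely absorbed in a class of equilibria with a superior outcome.

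\section{A universal insurance mechanism}
\label{sec_insurance}

\subsection{Our main result on dominance and dynamics}

In this section payoffs lie in $[0,1]$. To cover games with many players economically, we allow the designer to know which feature of the action profile each player cares about. Fix surjections $\phi_i:S\to H_i$. Call a game {\em compatible} if $u_i(s)$ depends only on $\phi_i(s)$, and put $D=\sum_i|H_i|$.

If each $\phi_i$ is the identity, every game is compatible and $D=n|S|$. In a stag hunt on a known network, where an adopter cares only about the size of her connected component of adopters, one can take $D\le n(n+1)$.

Fix also a concave function $W:\mathbb{R}^n\to\mathbb{R}$ that is $1$-Lipschitz in the maximum norm, such as the average or the minimum. Define
\[
W^*=\max\{W(g(x)):x\in\Delta(S),\ g(x)\ge0\}.
\]

We consider two dynamics on the induced game. Under {\em best-reply dynamics}, at each step some players revise, and each of them adopts an arbitrary best reply to the current state. A {\em round} is a stretch of steps in which everyone revises at least once. Under {\em Hedge} \citep{FS}, each player starts from a mixed strategy of full support. At step $\tau$ she multiplies the probability of each strategy by $\exp(\alpha_\tau\cdot\text{its expected payoff})$ and renormalizes, where $\alpha_\tau>0$ and $\sum_\tau\alpha_\tau=\infty$.

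\begin{theorem}
\label{insurance}
Given the action sets, the maps $\phi_i$, the function $W$, and $\epsilon\in(0,1]$, there is a finite opt-in mechanism with the following properties. Its ballots have length polynomial in $D$ and $1/\epsilon$. Its payments are nonnegative and total at most $\epsilon$ at every state. For some $R=O(D^3n^5/\epsilon^5)$ and every compatible game with payoffs in $[0,1]$, there is a set of states $Y=\prod_iY_i$ such that:
\begin{itemize}
\item[(i)] every $m\in Y$ satisfies $g(x(m))\ge-\epsilon$ and $W(g(x(m)))\ge W^*-\epsilon$;
\item[(ii)] all strategies outside the sets $Y_i$ are removed in $R$ rounds of elimination of strictly dominated strategies;
\item[(iii)] from any initial state, best-reply dynamics are in $Y$ after $R$ rounds and stay there;
\item[(iv)] under Hedge, the probability of $Y$ tends to one.
\end{itemize}
\end{theorem}

By (ii), every Nash equilibrium and every correlated equilibrium of the induced game is supported on $Y$. When $W$ is the average, (i) implies that no lottery gives every player more than $u_i(x(m))+\epsilon$. Indeed, such a lottery would be individually rational and have average gain above $W^*$.

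\subsection{Definition of the mechanism}

Put $q=\lceil10n/\epsilon\rceil$ and
\[
\beta=\frac1q,\qquad J=Dq,\qquad\sigma=\frac{\beta}{3J},\qquad\eta=\frac{\beta\sigma^2}{8D},\qquad K=\frac3\eta=216D^3q^5,\qquad\mu=7\beta.
\]
Note that $\beta\le\epsilon/20$ and that $1/\sigma$ is an integer. We will take $R=K+2$.

\subsubsection{Tables and contracts}

A {\em table} is a vector $w=(w_{i,h})\in\mathbb{R}^D$, indexed by $i\in I$ and $h\in H_i$. We identify it with the game $w_i(s)=w_{i,\phi_i(s)}$ and write $g^w$ for its gains.

Fix a reference profile $s^0$, and profiles $s^{i,h}$ with $\phi_i(s^{i,h})=h$. The {\em true table} is
\[
d_{i,h}=u_i(s^{i,h})-u_i(s^0)\in[-1,1].
\]
It differs from $u$ by a constant for each player, so $g^d=g$.

For each table $w$ we fix a {\em contract}. It consists of a threat $\pi^i(w)\in\Delta(S_{-i})$ attaining the minimax payoff of $i$ in $w$, for each $i$, and a target $a(w)\in\Delta(S)$ that maximizes $W(g^w(x))$ subject to $g^w(x)\ge-2\beta$.

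\begin{lemma}
\label{contract}
If $\|w-d\|_\infty\le\beta$, then
\[
g(a(w))\ge-4\beta,\qquad W(g(a(w)))\ge W^*-4\beta,\qquad\max_{s_i}u_i(s_i,\pi^i(w))\le v_i+2\beta.
\]
\end{lemma}

\begin{proof}
Passing from $d$ to $w$ changes each payoff and each minimax payoff by at most $\beta$. This gives the last inequality, and it gives $\|g^w(x)-g(x)\|_\infty\le2\beta$ for all $x$. The first inequality follows from the latter. A lottery $x^*$ attaining $W^*$ satisfies $g^w(x^*)\ge-2\beta$, so
\[
W(g(a(w)))\ge W(g^w(a(w)))-2\beta\ge W(g^w(x^*))-2\beta\ge W^*-4\beta.\qedhere
\]
\end{proof}

For $\omega\in\{0,\ldots,J-1\}$, let $c_\omega(r)$ be the table obtained by rounding each coordinate of $r$ down to the grid $\beta(\mathbb{Z}+\omega/J)$. Thus $\|c_\omega(r)-r\|_\infty\le\beta$. Call $\omega$ {\em regular} if every coordinate of $d$ is at distance more than $\sigma$ from this grid. Regularity is used only in the analysis.

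\begin{lemma}
\label{shift}
At least $(1-\beta)J$ values of $\omega$ are regular. If $\omega$ is regular and $\|r-d\|_\infty\le\sigma$, then $c_\omega(r)=c_\omega(d)$.
\end{lemma}

\begin{proof}
The $J$ grids are disjoint, and their union has spacing $\beta/J=3\sigma$. Each coordinate of $d$ is therefore within $\sigma$ of at most one grid, so at most $D=\beta J$ values are irregular. If $\omega$ is regular, the closed interval between a coordinate of $d$ and the same coordinate of $r$ contains no point of its grid.
\end{proof}

\subsubsection{Ballots, outcomes, and payments}

A {\em cell} is a pair $(\omega,\ell)$, with column $\omega\in\{0,\ldots,J-1\}$ and row $\ell\in\{1,\ldots,K\}$. A ballot of player $i$ has three parts:
\begin{itemize}
\item a {\em fallback} action in $S_i$;
\item a {\em report} $r_{i,h}\in\sigma\mathbb{Z}\cap[-1,1]$ for each $h\in H_i$;
\item an {\em entry} for each cell $(\omega,\ell)$, which is either a table in the finite set $c_\omega([-1,1]^D)$ or a blank.
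\end{itemize}
A player who opts out is treated as having blank entries, with her action as fallback. A cell is {\em unanimous} if all players enter the same table in it.

With probability $1-\beta$, the mechanism draws a cell uniformly at random and applies the following rules.
\begin{itemize}
\item[C1.] If the cell is unanimous for $w$, the action profile is drawn from $a(w)$.
\item[C2.] Otherwise, whenever everyone but one player $i$ enters the same table $w$, these players carry out $\pi^i(w)$, using a draw independent of everything else. A player who is not carrying out a threat plays her fallback.
\end{itemize}

With the remaining probability $\beta$, the mechanism runs a {\em test}. If someone has opted out, everyone plays her fallback. Otherwise one of the $D$ pairs $(i,h)$ is drawn uniformly. The action profile is then $s^{i,h}$ with probability $(1+r_{i,h})/2$, and $s^0$ otherwise.

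It remains to define the payments. If someone opts out, each player who casts a ballot receives $2\beta$. If everyone casts a ballot, the reports form a table $r$. A player {\em dissents} in $(\omega,\ell)$ if her entry there is not $c_\omega(r)$. She is a {\em first dissenter} of column $\omega$ if she dissents in some row of that column and nobody dissents in an earlier row of it. Let $A$ be the fraction of cells that are unanimous, and let $B_i$ be the fraction of columns in which $i$ is not a first dissenter. Then
\begin{equation}
\label{payment}
t_i=2\beta+\frac{\beta}{4D}\sum_{h\in H_i}(1-r_{i,h}^2)+\mu A+\eta B_i.
\end{equation}
The last term is the insurance. It compensates a player who commits while someone else holds out.

This is a finite opt-in mechanism, and its ballots have polynomial length. We have $0\le t_i\le2\beta+\beta/4+7\beta+\beta/8<10\beta$, so the payments total at most $\epsilon$.

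\subsection{Dominance analysis}

Define decreasing sets of strategies as follows.
\begin{itemize}
\item $Y_i^0=M_i$, and $Y_i^1$ is the set of ballots.
\item $Y_i^2$ is the set of ballots with $|r_{i,h}-d_{i,h}|\le\sigma$ for all $h\in H_i$.
\item For $1\le\ell\le K$, the set $Y_i^{2+\ell}$ consists of the ballots in $Y_i^2$ that enter $c_\omega(d)$ in rows $1,\ldots,\ell$ of every regular column $\omega$.
\end{itemize}
Let $Y^j=\prod_iY_i^j$ and $Y=Y^{K+2}$.

\begin{lemma}
\label{dominance}
Let $0\le j\le K+1$ and $m_i\in Y_i^j\setminus Y_i^{j+1}$. Then some $m_i'\in Y_i^j$ gives $i$ a strictly larger payoff than $m_i$ against every $m_{-i}\in Y_{-i}^j$.
\end{lemma}

\begin{proof}
{\em Participation ($j=0$).} Here $m_i$ is an action. Let $m_i'$ have this action as fallback, blank entries, and any reports. The outcome in every cell is unchanged. The test has probability $\beta$ and payoffs lie in $[0,1]$, so she loses at most $\beta$ from it. Her payment rises from $0$ to at least $2\beta$.

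{\em Reports ($j=1$).} Everyone casts a ballot, and $|r_{i,h}-d_{i,h}|>\sigma$ for some $h$. Obtain $m_i'$ by replacing this report with one within $\sigma/2$ of $d_{i,h}$. The outcomes in the cells and the fraction $A$ do not depend on reports. The test and the second term of \eqref{payment} depend on $r_{i,h}$ only through
\[
\frac\beta D\left(\frac{d_{i,h}\,r_{i,h}}2-\frac{r_{i,h}^2}4\right)=\frac{\beta}{4D}\Big(d_{i,h}^2-(r_{i,h}-d_{i,h})^2\Big).
\]
This quantity rises by more than $3\beta\sigma^2/(16D)=3\eta/2$. The term $\eta B_i$ falls by at most $\eta$.

{\em Entries ($j=1+\ell$ with $1\le\ell\le K$).} There is a regular $\omega$ such that the entry of $m_i$ in $(\omega,\ell)$ differs from $w=c_\omega(d)$. Obtain $m_i'$ by changing this one entry to $w$. At every state of $Y^j$, Lemma~\ref{shift} gives $c_\omega(r)=w$, and nobody dissents in column $\omega$ before row $\ell$. Hence $i$ is a first dissenter of this column when she uses $m_i$. The change affects her payoff only through the outcome in this cell, the unanimity of this cell, and her status in this column. There are two cases.

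Suppose all other players enter $w$ in the cell. Against $m_i$ they carry out $\pi^i(w)$ independently of her action, so by Lemma~\ref{contract} she gets at most $v_i+2\beta$ in the cell. With $m_i'$ the cell is unanimous, and she gets $u_i(a(w))\ge v_i-4\beta$. The fraction $A$ rises by $1/(JK)$, and $B_i$ does not fall. Her payoff therefore rises by at least
\begin{equation}
\label{lone}
\frac{\mu-6\beta(1-\beta)}{JK}>0.
\end{equation}

Suppose instead that another player dissents in the cell. With $m_i'$, row $\ell$ is still the first row of the column that contains a dissent, but $i$ does not dissent in it. So $\eta B_i$ rises by $\eta/J=3/(JK)$. Her losses from the outcome in the cell and from the term $\mu A$ total at most $(1+|\mu|)/(JK)<2/(JK)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{insurance}]
Let $\bar a$ be the average of the lotteries $a(c_\omega(d))$ over the regular $\omega$. By Lemma~\ref{contract} and the concavity of $W$,
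\[
g(\bar a)\ge-4\beta\qquad\text{and}\qquad W(g(\bar a))\ge W^*-4\beta.
\]
At $m\in Y$, every cell of a regular column $\omega$ is unanimous for $c_\omega(d)$. By Lemma~\ref{shift}, $x(m)$ is a mixture that gives $\bar a$ weight at least $(1-\beta)^2\ge1-2\beta$. Hence $\|g(x(m))-g(\bar a)\|_\infty\le2\beta$. Since $6\beta\le\epsilon$, this proves (i). Part (ii) is Lemma~\ref{dominance}.

For (iii), let $j\le K+1$. A strategy outside $Y_i^{j+1}$ lies in $Y_i^{j'}\setminus Y_i^{j'+1}$ for some $j'\le j$. Since $Y^j\subseteq Y^{j'}$, Lemma~\ref{dominance} shows that it is not a best reply to any state of $Y^j$. So once the state is in $Y^j$ it stays there, and one round later it is in $Y^{j+1}$.

For (iv) we use a standard argument (cf.\ \citealp{SZ}). Suppose the probability of $Y^j$ tends to one, and take $m_i$ and $m_i'$ as in Lemma~\ref{dominance}. The induced game is finite, so from some step on the expected payoff of $m_i'$ exceeds that of $m_i$ by at least a constant $\delta>0$. The ratio of the probability of $m_i$ to that of $m_i'$ is then multiplied at step $\tau$ by at most $e^{-\alpha_\tau\delta}$, and so it tends to zero. Thus the probability of $Y^{j+1}$ tends to one, and (iv) follows by induction.
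\end{proof}

\subsection{A reserve that is never spent}

When there is some surplus above the minimax payoffs, the subsidy can be recovered through premiums.

\begin{theorem}
\label{selffinancing}
There is a variant of the mechanism whose positive payments total at most $\epsilon$ at every state and which has the following properties. Let a compatible game with payoffs in $[0,1]$ have a lottery $x$ with $g(x)\ge\epsilon$. Then parts (ii)--(iv) of Theorem~\ref{insurance} hold, and at every $m\in Y$,
\[
-\epsilon<t_i(m)<0\quad\text{and}\quad u_i(x(m))+t_i(m)>v_i\quad\text{for all } i,
\]
\[
W(g(x(m)))\ge\max\{W(g(x)):g(x)\ge\epsilon\}-\epsilon.
\]
\end{theorem}

\begin{proof}
Set $\mu=-4\beta$. Define $a(w)$ using the constraint $g^w(x)\ge10\beta$, and arbitrarily if that constraint is infeasible. Every payment is now less than $3\beta$.

Let $\|w-d\|_\infty\le\beta$. Since $\epsilon\ge20\beta$, every lottery with $g(x)\ge\epsilon$ satisfies the new constraint. The proof of Lemma~\ref{contract} then gives $g(a(w))\ge8\beta$, and it shows that $W(g(a(w)))$ is at least the displayed maximum minus $4\beta$.

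In Lemma~\ref{dominance}, the ballot used for $j=0$ leaves no cell unanimous, so it still earns at least $2\beta$. The only other step that uses the sign of $\mu$ is \eqref{lone}. Its numerator becomes $6\beta(1-\beta)-4\beta>0$. So the lemma holds, and with it (ii)--(iv).

At $m\in Y$, the argument for (i) gives $g(x(m))\ge6\beta$ and the bound on $W$. Moreover $A\ge1-\beta$, so
\[
-2\beta\le t_i(m)\le2\beta+\beta/4+\beta/8-4\beta(1-\beta)<0.\qedhere
\]
\end{proof}

\section{Limitations of opt-in mechanisms}
\label{limits}

\subsection{Minimax payoffs and incumbent equilibria}

The following elementary observations account for the form of our theorems.

\begin{proposition}
\label{necessity}
Consider any opt-in mechanism.
\begin{itemize}
\item[(a)] In every Nash equilibrium of the induced game, player $i$ receives at least $v_i$, payments included.
\item[(b)] If a player who is alone in casting a ballot never receives a positive payment, then every Nash equilibrium of the basis game is one of the induced game.
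\item[(c)] If there are no payments and the basis game is matching pennies, then there is no strongly maximal equilibrium.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Fix the strategies of the others. When $i$ opts out, the distribution of their actions does not depend on her action. Her best action therefore yields at least $v_i$.

(b) If all others opt out, a ballot only selects a distribution over its owner's actions, independently of theirs. Her best action does at least as well.

(c) Take payoffs $\pm1$, so that $v_1=v_2=0$. By (a), both payoffs are $0$ at every equilibrium. By the proof of (a), from any equilibrium a state in which player 1 opts out is reachable. There player 2 can obtain $1$ by opting out, so that state is not an equilibrium.
\end{proof}

Part (a) explains the constraint in the definition of $W^*$. Part (b) shows that the reserve in Theorem~\ref{insurance} cannot be zero, and that Theorem~\ref{election} needs neutral moves. Part (c) shows that Theorem~\ref{election} needs a hypothesis on the game.

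\subsection{The length of ballots}

A ballot of the deterministic election takes $O(n|S|)$ bits, most of them for the sets $L_i$. A fooling set argument, similar to those of \citet{Segal}, shows that some such certificate is needed.

\begin{proposition}
Suppose a deterministic opt-in mechanism without payments satisfies (ii) and (iii) of Theorem~\ref{election} for all games covered by the deterministic variant. Then it has at least $n^{|S|-1-\sum_i|S_i|}$ states.
\end{proposition}

\begin{proof}
Fix $a\in S$ and, for each $i$, some $p^i\in S_{-i}$ different from $a_{-i}$. Let $P$ be the set of all profiles of the form $(s_i,p^i)$, and let $Z=S\setminus(P\cup\{a\})$. For each map $f:Z\to I$, choose a game in which no player has ties and:
\begin{itemize}
\item everyone gets $0$ at $a$ and a negative payoff on $P$;
\item at $z\in Z$, player $f(z)$ gets a negative payoff and all others get positive payoffs.
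\end{itemize}
Then $a$ is superior, so by (iii) it is the outcome of a strongly maximal equilibrium $m^f$. Let $C$ be the set of states connected to $m^f$ by unilateral changes that preserve the outcome. All states of $C$ are equilibria and there are no ties, so every unilateral change that leaves $C$ is harmful.

Suppose $m^f=m^{f'}$ and $f(z)\ne f'(z)$. The set $C$ is the same in both games, and each player prefers $z$ to $a$ in at least one of them. So no unilateral change from $C$ has outcome $z$. Now alter the game of $f$ by making $z$ the best profile for everyone. The set $C$ remains closed, so $m^f$ remains strongly maximal, although $a$ is no longer efficient. This contradicts (ii). Hence the $n^{|Z|}$ states $m^f$ are distinct.
\end{proof}

\section{Other related work}
\label{related}

\subsection{On the Coase theorem under voluntary participation}

Voluntary contracting fails to guarantee efficiency in the models of \citet{SY}, \citet{DO}, \citet{JW}, and \citet{EP}. These models fix the contracting procedure, or let those who remain after a defection act in their own interest. Our results do not contradict them, because we design the procedure and let participants bind themselves to threats. \citet{JP} study implementation when agents may reject the outcome that the mechanism selects. In our setting, a player who stays out goes on playing against the participants.

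\subsection{On commitments and payments}

That neutral drift in messages can upset inefficient equilibria is known from evolutionary models of cheap talk \citep{Matsui,KS}, whose efficiency results mainly concern games of common interest. For public goods and positive externalities, \citet{Heitzig} and \citet{ORS} give conditional commitment mechanisms with good dynamic properties, and \citet{Tab} uses a bonus to make pledging dominant.

\citet{MT04} select outcomes through promised payments, with a designer who knows the game and may promise large sums. Recently, \citet{LFO} have used mediated, budget-balanced transfers to make a socially optimal profile an equilibrium, and \citet{SO} have studied commitments that guarantee a Pareto improvement on default play. We know of no earlier opt-in mechanism that, without being told the payoffs, excludes inefficient long-run outcomes in general finite games.

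\section{Concluding remarks}
\label{conclusion}

The two institutions proposed for the stag hunt have counterparts that need no common interest and no knowledge of the payoffs. Given enforceable commitments, an election yields exact efficiency whenever all players can be lifted above their minimax payoffs. An arbitrarily small reserve yields approximate efficiency in every finite game with a known payoff range.

Several questions remain. Our bound on the number of rounds is a large polynomial, and it does not account for the cost of computing best replies or contracts. The incentives in a single cell are tiny, so it would be valuable to know how much noise a mechanism with a given reserve can tolerate. Our dynamics are also myopic, and a patient player might misreport for a long time in order to obtain a better contract. Whether some opt-in mechanism keeps its guarantee against such players is open.

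\end{document}
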